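# Allocating online advertisement space when only a few estimates are wrong

Claude

*Autonomous unpublished manuscript*

**Abstract**

A search engine that allocates queries to budget-constrained advertisers usually has an estimate of the frequency of every keyword. We ask what it can guarantee, with small bids, if at most $s\ge1$ of these estimates are wrong. The engine knows $s$ but not which estimates are wrong. The errors may be arbitrarily large, and the order of the queries is adversarial.

If the wrong estimates are all too low, we show that the optimal competitive ratio is exactly $1-(1-\frac1{s+1})^{s+1}$. If errors may go in both directions, we show that it is $1-1/e+\Theta(1/s)$. Both algorithms need only that *each advertiser* bids on at most $s$ wrongly estimated keywords. Under this weaker assumption, the ratio for errors in both directions lies between $1-1/e+\frac1{80s}$ and $1-(1-\frac1{2s+1})^{2s+1}$, so overestimates make the problem strictly harder. The same method shows that, with no estimates, the optimal ratio is $1-(1-1/d)^d$ when each advertiser bids on at most $d\ge 2$ keywords.

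## 1 Introduction

In sponsored search, each query must be given to an advertiser as soon as it arrives, and every advertiser has a daily budget. Mehta et al. [8] showed that with small bids the best competitive ratio for this problem is $1-1/e$. Mahdian, Nazerzadeh and Saberi [7] observed that search engines have good estimates of keyword frequencies, which now and then fail badly. Their algorithm has one guarantee for accurate estimates and another for arbitrary inputs.

The failures that motivate [7] are of a special kind. A news event makes a search term such as "gas mask" suddenly popular, while the other estimates remain good. The error may be huge in volume, but it affects few keywords. The two guarantees do not capture this. One wrong estimate can make the solution based on the estimates nearly worthless. Only the worst-case guarantee then remains, and it is at most $1-1/e$.

We therefore measure the error by *counting* wrong estimates. If all but $s$ estimates are right, are they worth anything, and how much? Write
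$$\rho_K=1-\Big(1-\frac1K\Big)^K=1-\frac1e+\frac1{2eK}+O(K^{-2}).$$
The table gives our answers for small bids and known $s\geq 1$.

| Wrong estimates | Our guarantee ($s$ per advertiser) | Upper bound ($s$ in total) | Upper bound ($s$ per advertiser) |
|---|---|---|---|
| All too low | $\rho_{s+1}$ | $\rho_{s+1}$ | $\rho_{s+1}$ |
| Too low or too high | $1-\frac1e+\frac1{80s}$ | $\rho_{s+1}$ | $\rho_{2s+1}$ |

The first row is exact. The second determines the advantage over $1-1/e$ up to a constant factor, which we do not pin down. Since errors are counted per advertiser, a large market may contain any number of them. The second algorithm also has ratio at least $1-1/e-\frac{2}{5s}$ on *every* input.

There are two difficulties. First, spikes overlap in time, and none of them has a recognizable end. We handle this by discounting bids with a product that has one factor per keyword. Second, an overestimate cannot be detected before the day is over, and any keyword may be the one that fails. We handle this by committing in advance only a thin slice of each keyword, of relative size $O(1/s)$. The benefit of the slices is linear in their size. A minimax argument chooses them so that the cost of the unreliable keywords is quadratic. Section 6 applies the method to markets with no estimates and to many small errors.

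**Related work.** The tradeoff of [7] was improved by Choo, Jin and Shin [3], and then by Lindermayr, Megow and Paul [6]. These algorithms compete with an oracle and with the optimum, and their guarantee against the optimum is at most $1-1/e$. Esfandiari, Korula and Mirrokni [4] allow adversarial traffic on top of a correct forecast. Their ratio depends on the forecast's share of the optimum and tends to $1-1/e$ as this share vanishes, which one spike can cause. We borrow their device of treating the first arrivals of each keyword as the forecast ones.

The closest work concerns batching. Feng and Niazadeh [5] proved that $\rho_K$ is the optimal ratio when the queries arrive in $K$ batches. Their result yields our first row when $s=1$, or when the spikes occur one after another. It does not cover overlapping spikes, which may alternate any number of times, or forecast traffic that never comes. A product over consecutive batches, of the same form as ours, appears in [6, Lemma 9]. What is new in our Lemma 1 is that the factors can be indexed by keywords, can carry different weights, and can grow in any interleaved order. Our accounting is the primal-dual method of Buchbinder, Jain and Naor [2], and our hard inputs adapt the multi-phase inputs of [1, 5]. We know of no earlier guarantee above $1-1/e$ for two overlapping spikes of arbitrary size, or for one error of unknown direction and size.

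## 2 The query allocation problem

Advertiser $i$ has budget $B_i>0$ and bids $b_{ij}\geq 0$ on keyword $j$. Bids and budgets are known in advance, and $\mathcal K_i$ is the set of keywords with $b_{ij}>0$. If keyword $j$ is searched $n_j$ times, the offline optimum OPT is the value of
$$\begin{aligned}\text{maximize}\quad&\sum_i B_i z_i\\ \text{subject to}\quad&\forall j:\ \sum_i B_iz_{ij}/b_{ij}\le n_j\\ &\forall i:\ z_i\le 1,\qquad z\ge 0.\end{aligned}\tag{1}$$
Here $z_{ij}$ is the fraction of its budget that $i$ spends on $j$, and it exists only for $j\in\mathcal K_i$. We write $z_i=\sum_jz_{ij}$, and similarly for other allocations.

Our algorithms are deterministic and may split queries. If each bid is at most $\varepsilon$ times the bidder's budget, random rounding gives integral algorithms that keep a $1-\sqrt\varepsilon$ fraction of the revenue in expectation (Appendix B). Our upper bounds hold for randomized and fractional algorithms, with arbitrarily small bids.

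**A few wrong estimates.** The algorithm is given integers $\hat n_j\ge0$. Keyword $j$ has a *spike* if $n_j>\hat n_j$ and a *shortfall* if $n_j<\hat n_j$. In either case it is *wrong*. The first $\hat n_j$ queries for $j$ are *regular*, and the rest are *excess*. A *type* is a keyword together with one of these two labels. The type of a query is known when it arrives.

**Example.** Two advertisers have budget 100. Keyword 1 has estimate 100, and they bid 1 and 0.99 on it. Keyword 2 has estimate 0, and only the first advertiser bids on it, with bid 1. Solving (1) for the estimates gives keyword 1 to the first advertiser. If 100 queries for keyword 2 then arrive, the revenue is 100 while $\mathrm{OPT}=199$.

**Example.** Shortfalls can do more harm. Keep the budgets and let both estimates be 100. The first advertiser bids 1 on both keywords, and the second bids a tiny $\delta$ on keyword 2 only. The best plan for the estimates gives keyword 2 to the second advertiser. If keyword 1 never appears, this plan earns $\delta\cdot\mathrm{OPT}$.

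## 3 The Algorithm

The algorithm of [8] multiplies each bid by $1-e^{f-1}$, where $f$ is the fraction of the budget already spent. This guards against an adversary who changes the keyword after every query. Queries for one keyword are interchangeable, so we can do better by recording *where* the money went.

Our algorithm has three sets of parameters, fixed before the day begins.

- Each type $t$ has a *weight* $w_t\in[0,1]$. This is the share of each query of that type that is allocated adaptively. We write $w_j$ for the weight of the regular type of keyword $j$.
- A *plan* $x_{ij}\ge0$ allocates from the remaining share of the regular queries. It satisfies $\sum_iB_ix_{ij}/b_{ij}\le(1-w_j)\hat n_j$.
- Each advertiser has a *starting level* $\pi_i>0$.

The algorithm keeps counters $\xi_{it}\in[0,1)$, initially zero. The *level* of advertiser $i$ is
$$F_i=\frac{\pi_i}{\prod_t(1-\xi_{it})}.$$
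Write $b_{it}$ for the bid of $i$ on the keyword of type $t$. Its discounted bid is $b_{it}(w_t-F_i)$. Each query is poured into the highest discounted bids for as long as they are positive, as shown in Figure 1.

> **Algorithm.** When a query of type $t$ for keyword $j$ arrives:
>
> 1. If it is regular, give each advertiser $i$ the fraction $B_ix_{ij}/(b_{ij}\hat n_j)$ of it.
> 2. For $p\ge0$ and each $i$ with $b_{it}>0$, let $y_i(p)$ be the least $y\ge0$ such that adding $yb_{it}/B_i$ to $\xi_{it}$ makes $b_{it}(w_t-F_i)\le p$. The *price* of the query is the least $p\ge0$ with $\sum_iy_i(p)\le1$.
> 3. At this price, add $y_i(p)b_{it}/B_i$ to $\xi_{it}$, and give $i$ the fraction $w_ty_i(p)$ of the query.
>
> *Figure 1: The algorithm*

Each $y_i(p)$ is continuous and nonincreasing in $p$. Hence, right after step 3:

- **(a)** the price equals $\max\{0,\max_ib_{it}(w_t-F_i)\}$;
- **(b)** if $y_i(p)>0$, then $b_{it}(w_t-F_i)=p$, and in particular $F_i\le w_t$;
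- **(c)** if $p>0$, then $\sum_iy_i(p)=1$.

The algorithm does not check budgets. We call the total bid value given to an advertiser its *nominal* spending, and it pays the smaller of this and $B_i$. Step 3 contributes $B_i\sum_tw_t\xi_{it}$ to the nominal spending. We will show that no budget is exceeded when few estimates are wrong.

## 4 Competitive ratio when the wrong estimates are too low

We start with two lemmas that are used in all later sections. The first holds for every input and every choice of parameters.

**Lemma 1** *Take any allocation of some of the arriving queries that respects the budgets, in which advertiser $i$ spends a fraction $z_{it}$ of its budget on type $t$. The nominal revenue $R$ of step 3 satisfies*
$$R\ \ge\ \sum_iB_i\sum_t(w_t-\pi_i)z_{it}.\tag{2}$$

**Proof:** Let $\xi_{it}$ and $F_i$ denote final values. Consider only types that occur. Let $n_t$ be the number of queries of type $t$, and $p_t$ the price of the last one. If $\xi_{it}>0$, let $g_{it}$ be the level of $i$ right after the last increase of $\xi_{it}$. Otherwise let $g_{it}=0$.

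We first claim that
$$F_i-\pi_i\le\sum_t\xi_{it}g_{it}.\tag{3}$$
When counter $t$ moves from $\xi$ to $\xi'$, the level rises by $A\cdot(\frac1{1-\xi'}-\frac1{1-\xi})$. Here $A$ is the current value of $\pi_i/\prod_{l\ne t}(1-\xi_{il})$. This quantity never decreases, and at the last such move it equals $g_{it}(1-\xi_{it})$. So all moves of counter $t$ together raise the level by at most
$$g_{it}(1-\xi_{it})\Big(\frac1{1-\xi_{it}}-1\Big)=\xi_{it}g_{it}.$$
Summing over $t$ proves (3).

Levels only rise, so by (a) the prices of type $t$ only fall. By (b), $p_t\le b_{it}(w_t-g_{it})$ whenever $\xi_{it}>0$. If $p_t>0$, then (c) applies to every query of type $t$, so $n_t=\sum_iB_i\xi_{it}/b_{it}$. Thus, whether or not $p_t>0$,
$$n_tp_t\le\sum_iB_i\xi_{it}(w_t-g_{it}).$$
Summing over $t$ and using (3) gives
$$R\ge\sum_tn_tp_t+\sum_iB_i(F_i-\pi_i).$$

By (a), $p_t\ge b_{it}(w_t-F_i)$ for all $i$. Also $n_t\ge\sum_iB_iz_{it}/b_{it}$. Therefore $n_tp_t\ge\sum_iB_iz_{it}(w_t-F_i)$. Finally, $\sum_tz_{it}\le1$ gives $F_i-\pi_i\ge\sum_tz_{it}(F_i-\pi_i)$. Substituting these two bounds yields (2). $\square$

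Next we describe the hard input. Fix $K\ge2$. The advertisers are the strings $v\in\{1,\dots,K\}^{K-1}$, each with a large integer budget $B$. The keywords are the strings of length $0,\dots,K-1$. Each advertiser bids 1 on its $K$ prefixes and nothing on other keywords. Choose a string $a$ of length $K-1$ uniformly at random, and let
$$S_k=\{v:\ v_l\ne a_l\text{ for all }l<k\}.$$
There are $K$ phases. Phase $k$ brings queries for every keyword of length $k-1$ that is a prefix of a member of $S_k$. Each such keyword gets $BK^{K-1-k}$ queries if $k<K$, and $B$ queries if $k=K$.

**Lemma 2** *On this input, no online algorithm earns more than $\rho_K\cdot\mathrm{OPT}$ in expectation, if its estimates do not depend on $a$. The same holds if, in each phase $k$, all queries are instead for a single keyword on which exactly the members of $S_k$ bid 1.*

**Proof:** Let $N=K^{K-1}$ and $r=1-1/K$, so that $|S_k|=Nr^{k-1}$. Phase $k<K$ has $B|S_k|/K$ queries, and they can exactly fill the budgets of $S_k\setminus S_{k+1}$. Phase $K$ can fill the budgets of $S_K$. So $\mathrm{OPT}=NB$.

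The algorithm earns at most $B|S_K|$ from $S_K$. Its decisions in phase $k$ do not depend on $a_k,\dots,a_{K-1}$. Given the past, each member of $S_k$ lies outside $S_K$ with probability $1-r^{K-k}$. Hence the expected revenue is at most
$$NB\Big(r^{K-1}+\sum_{k=1}^{K-1}\frac{r^{k-1}}K\big(1-r^{K-k}\big)\Big)=NB\Big(1-\frac{K-1}Kr^{K-1}\Big)=\rho_KNB.\qquad\square$$

We can now state the result for spikes.

**Theorem 3** *Let $s\ge1$. Suppose that there are no shortfalls and that each advertiser bids on at most $s$ keywords with spikes. With parameters that depend only on $s$, the bids, the budgets and the estimates, the algorithm earns at least $\rho_{s+1}\cdot\mathrm{OPT}$. No algorithm has a better ratio, even if there are only $s$ spikes in total.*

*If there are no shortfalls but any number of spikes, the same algorithm has ratio at least $(1-e^{-\alpha})/\alpha$, where $\alpha=(s+1)\ln(1+1/s)$.*

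**Proof:** Let $c=1-\rho_{s+1}=e^{-\alpha}$. Give regular types weight 0 and excess types weight 1. Let the plan $x$ solve
$$\begin{aligned}\text{maximize}\quad&\sum_iB_i\big(x_i+c\ln(1-x_i)\big)\\ \text{subject to}\quad&\forall j:\ \sum_iB_ix_{ij}/b_{ij}\le\hat n_j,\qquad x\ge0,\end{aligned}\tag{4}$$
and set $\pi_i=c/(1-x_i)$. The derivative of the objective in $x_{ij}$ is $B_i(1-\pi_i)$. Since any positive $x_{ij}$ can be decreased, optimality gives $\pi_i\le1$.

*Revenue.* In an optimal offline solution, let $i$ spend a fraction $z_i$ of its budget on regular queries and a fraction $o_i$ on excess queries. The regular part satisfies the constraints of (4). First-order optimality therefore gives $\sum_iB_i(1-\pi_i)(x_i-z_i)\ge0$. Since $\pi_ix_i=\pi_i-c$, this says
$$\sum_iB_ix_i\ge\sum_iB_i\big(\pi_i-c+(1-\pi_i)z_i\big).$$
All regular queries arrive, so the left side is the nominal revenue of step 1. By Lemma 1, step 3 adds at least $\sum_iB_i(1-\pi_i)o_i$. The total is at least
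$$\sum_iB_i\Big((1-c)(z_i+o_i)+(\pi_i-c)(1-z_i-o_i)\Big)\ \ge\ (1-c)\,\mathrm{OPT}.$$

*Budgets.* By (b), $F_i\le1$. That is,
$$(1-x_i)\prod_t(1-\xi_{it})\ge c.\tag{5}$$
Let $L_i=x_i+\sum_t\xi_{it}$ be the nominal spending of $i$ as a fraction of $B_i$. If $i$ bids on at most $s$ keywords with spikes, at most $s+1$ factors in (5) differ from 1. By the AM-GM inequality,
$$\Big(1-\frac{L_i}{s+1}\Big)^{s+1}\ge c=\Big(1-\frac1{s+1}\Big)^{s+1}.$$
So $L_i\le1$, and all the nominal revenue is collected. With any number of spikes, (5) still gives $L_i\le\ln(1/c)=\alpha$. Since $\alpha\geq 1$, at least a $1/\alpha$ fraction is collected.

**Tight Example:** Use the second form of Lemma 2 with $K=s+1$, with one keyword for each possible set $S_k$. Give the keyword of phase 1 its true frequency as its estimate, and give all other keywords estimate 0. Then there are exactly $s$ spikes and no shortfalls. $\square$

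**Example:** For $s=1,2,5$ the optimal ratio is about $0.750$, $0.704$, $0.665$. With unlimited spikes, the same three algorithms guarantee about $0.54$, $0.58$, $0.61$. The expression $(1-e^{-\alpha})/\alpha$ is also the worst-case ratio in [7], although here it assumes that there are no shortfalls.

## 5 Competitive ratio when the estimates err in both directions

The plan (4) commits every regular query, so it fails on the second example of Section 2. We now let the plan use at most a small fraction $\beta$ of each budget and of each keyword. Set
$$c=\frac1e-\frac1{80s},\qquad\kappa=1-c,\qquad\beta=\frac1{5s},\qquad W=1-\beta c.$$

Each keyword gets a number $u_j\in[0,\kappa]$, which measures our distrust of its estimate. Its regular type has weight $w_j=1-\beta+\beta u_j$. Every excess type has the largest of these weights, which is $W=1-\beta+\beta\kappa$. Call the pair $(u,x)$ *admissible* if $x\ge 0$ and
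$$\forall j:\ \sum_i\frac{B_ix_{ij}}{b_{ij}}\le\beta(1-u_j)\hat n_j,\qquad\forall i:\ \ x_i\le\beta\ \text{ and }\sum_{j\in\mathcal K_i}u_j^2\le\kappa s.\tag{6}$$
The first condition is the requirement on plans from Section 3. The starting levels are
$$\pi_i=\frac{c(1-\beta)}{1-x_i}\in[c(1-\beta),c].$$

We first show that every admissible pair respects the budgets. Then we show that one of them earns enough.

**Lemma 4** *If $(u,x)$ is admissible and advertiser $i$ bids on at most $s$ keywords with spikes, then its nominal spending is at most $B_i$.*

**Proof:** Put $w_0=1-\beta$. For any $w$ and any $\xi\in[0,1)$, the inequality $-\ln(1-\xi)\ge\xi+\xi^2/2$ gives
$$w\xi\le-w_0\ln(1-\xi)+\frac{(w-w_0)^2}{2w_0}.$$
Sum this over the types with $\xi_{it}>0$. A regular type has $w_t-w_0=\beta u_j$. There are at most $s$ excess types, each with $w_t-w_0=\beta\kappa$. Also $F_i\le W$, by (b) and because $\pi_i\le c\le W$. With $\Sigma=(\kappa+\kappa^2)s$, we get from (6) that
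$$\sum_tw_t\xi_{it}\le w_0\ln\frac W{\pi_i}+\frac{\beta^2\Sigma}{2w_0}.$$
Moreover,
$$\ln\frac W{\pi_i}=\ln\frac Wc+\ln\frac{1-x_i}{1-\beta}\le\ln\frac Wc+\frac{\beta-x_i}{w_0}.$$
Step 1 spends at most a fraction $x_i$ of the budget. The total fraction is therefore at most
$$\beta+(1-\beta)\Big(\ln\frac{1-\beta c}c+\frac{\beta^2\Sigma}{2(1-\beta)^2}\Big).$$
It remains to check that
$$\ln\frac1c+\ln(1-\beta c)+\frac{\beta^2\Sigma}{2(1-\beta)^2}\le1.\tag{7}$$
We have $c\ge0.35$, $\Sigma\le1.0725s$ and $\beta/(1-\beta)\le1/(4s)$. So the three terms of (7) are at most
$$1+\frac e{80s-e}\le1+\frac{0.036}s,\qquad-\frac{0.07}s,\qquad\frac{0.034}s,$$
and these sum to at most 1. $\square$

To choose $(u,x)$, we describe an input by three vectors. Let $\theta_j=\min\{1,n_j/\hat n_j\}$ be the fraction of the regular queries for $j$ that arrive, with $\theta_j=1$ if $\hat n_j=0$. In an optimal offline solution, let $i$ spend a fraction $z_{ij}$ of its budget on regular queries for $j$, and a fraction $o_i$ on all excess queries. If each advertiser bids on at most $s$ keywords with shortfalls, then $(\theta,z,o)$ lies in the polytope $\mathcal Y$ defined by $0\le\theta\le1$, $z\ge0$, $o\ge0$ and
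$$\forall j:\ \sum_i\frac{B_iz_{ij}}{b_{ij}}\le\theta_j\hat n_j,\qquad\forall i:\ \ z_i+o_i\le1\ \text{ and }\sum_{j\in\mathcal K_i}(1-\theta_j)\le s.\tag{8}$$
Step 1 has nominal revenue $\sum_{i,j}B_i\theta_jx_{ij}$. By Lemma 1, the total nominal revenue minus $(1-c)\,\mathrm{OPT}$ is at least
$$G=\sum_iB_i\Big(\sum_j\theta_jx_{ij}+\sum_jw_jz_{ij}+Wo_i-(1-c+\pi_i)(z_i+o_i)\Big).\tag{9}$$

**Lemma 5** *There is an admissible pair $(u,x)$ for which $G\ge0$ at every point of $\mathcal Y$.*

**Proof:** The admissible pairs form a compact convex set. The function $G$ is continuous, and it is linear in $(\theta,z,o)$. It is concave in $(u,x)$, because $\pi_i$ is convex in $x_i$. For a continuous concave-convex function on a product of compact convex sets, max-min equals min-max [9]. So it suffices to find a suitable pair for each fixed $(\theta,z,o)\in\mathcal Y$.

Call keyword $j$ *trusted* if $\theta_j\ge c$. For trusted $j$, set $u_j=1-\theta_j$ and $x_{ij}=\beta z_{ij}$. For all other keywords, set $u_j=\kappa$ and $x_{ij}=0$. In both cases $u_j=\min\{\kappa,1-\theta_j\}$, so $u_j^2\le\kappa(1-\theta_j)$. The conditions (6) now follow from (8).

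Fix an advertiser $i$. Let $T$ be the sum of $z_{ij}$ over the trusted keywords, and let $U=z_i+o_i-T$. A trusted keyword has $w_j=1-\beta\theta_j$, so $\theta_jx_{ij}+w_jz_{ij}=z_{ij}$. Everything counted in $U$ has weight $W=1-\beta c$. Thus the bracket in (9) equals
$$(c-\pi_i)(T+U)-\beta cU.$$
Since $x_i=\beta T$,
$$c-\pi_i=\frac{\beta c(1-T)}{1-\beta T}\ge\beta c(1-T).$$
The bracket is therefore at least
$$\beta c\big((1-T)(T+U)-U\big)=\beta c\,T(1-T-U)\ge0.\qquad\square$$

The algorithm uses an admissible pair that maximizes $\min_{\mathcal Y}G$. This is a convex program whose objective is evaluated by solving a linear program. It depends only on $s$, the bids, the budgets and the estimates.

**Theorem 6** *Let $s\ge1$. If each advertiser bids on at most $s$ wrong keywords, the algorithm earns at least*
$$\Big(1-\frac1e+\frac1{80s}\Big)\mathrm{OPT}.$$
*On every input, it earns at least $(1-\frac1e-\frac2{5s})\,\mathrm{OPT}$.*

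*With at most $s$ wrong keywords per advertiser, no algorithm has a ratio above $\rho_{2s+1}<1-\frac1e+\frac1{10s}$. With at most $s$ wrong keywords in total, none has a ratio above $\rho_{s+1}<1-\frac1e+\frac1{5s}$.*

**Proof:** By Lemma 5, the nominal revenue is at least $(1-c)\,\mathrm{OPT}$. By Lemma 4, all of it is collected.

Now take an arbitrary input. All weights are at least $1-\beta$ and all starting levels are at most $c$. By Lemma 1, step 3 has nominal revenue at least $(1-\beta-c)\,\mathrm{OPT}$. As a fraction of $B_i$, the nominal spending of $i$ in step 3 is at most
$$\sum_t\xi_{it}\le\ln\frac{F_i}{\pi_i}\le\ln\frac1{c(1-\beta)}\le1+\frac{0.29}s.$$
So the ratio is at least $(1-\frac1e-\frac{0.2}s)/(1+\frac{0.29}s)\ge1-\frac1e-\frac2{5s}$.

**Upper Bound Example:** Use the first form of Lemma 2 with $K=2s+1$. For a keyword of length at most $s$, let the estimate be the number of queries it gets if it appears. Give all longer keywords estimate 0.

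Consider an advertiser $v$, and let $k$ be the first position with $v_k=a_k$, or $k=K$ if there is none. Exactly its prefixes of length less than $k$ appear. If $k\le s$, its wrong keywords are the shortfalls of lengths $k,\dots,s$. If $k>s$, they are the spikes of lengths $s+1,\dots,k-1$. In either case there are at most $s$ of them, so no ratio above $\rho_{2s+1}$ is possible.

The bound $\rho_{s+1}$ comes from Theorem 3. The numerical bounds follow from $K\ln(1-\frac1K)\ge-1-\frac1{2(K-1)}$, which gives $\rho_K\le1-\frac1e+\frac1{2e(K-1)}$. $\square$

**Example:** With one wrong keyword per advertiser, the optimal ratio lies between $0.644$ and $19/27\approx0.704$. It is $3/4$ if the errors are known to be spikes. For large $s$, inequality (7) also holds with $c=\frac1e-\frac1{42s}$ and $\beta=c/\Sigma$. So, counting errors per advertiser, the advantage over $1-1/e$ is asymptotically determined to within a factor of four.

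## 6 Extensions of the Framework

**Advertisers with few keywords.** Buchbinder, Jain and Naor [2] obtain the ratio $\rho_d$ when each *query* has at most $d$ bidders, and Azar, Cohen and Roytman [1] show that this is optimal. Lemma 1 gives the same ratio when the bound is on the other side of the market. The proof is in Appendix A.

**Proposition 7** *Suppose that there are no estimates, and that advertiser $i$ bids on at most $d_i\ge2$ keywords. There is an algorithm that earns at least $\sum_i\rho_{d_i}\mathrm{OPT}_i$, where $\mathrm{OPT}_i$ is what $i$ pays in an optimal solution. When all $d_i$ equal $d$, the ratio $\rho_d$ is optimal.*

**Many small errors.** The guarantee of Theorem 6 uses the bound on shortfalls only through the last inequality in (8). It therefore holds whenever each advertiser bids on at most $s$ keywords with spikes and the *relative* shortfalls of its keywords sum to at most $s$.

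Small overshoots need not be counted as spikes either. Discard the first $\lfloor\eta\hat n_j\rfloor$ excess queries of each keyword $j$. Every keyword keeps at least a $1/(1+\eta)$ fraction of its queries, so OPT falls by at most a factor $1+\eta$. At this cost in the ratio, the guarantees of Theorems 3 and 6 hold when only keywords with $n_j>(1+\eta)\hat n_j$ count as spikes.

## 7 Conclusion

Estimates remain useful when a few of them are arbitrarily wrong. With $s$ wrong keywords, they are worth $\Theta(1/s)$ above the worst-case ratio $1-1/e$. When all errors are spikes, the optimal ratio is exactly that of $s+1$ batches, however the spikes overlap.

Two questions remain. We do not know the exact ratio for errors in both directions, even for $s=1$. Also, our algorithms are tuned to $s$, and we do not know whether one algorithm can gain $\Omega(1/s)$ for all $s$ at once while keeping the ratio $1-1/e$ on every input.

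## A Proof of Proposition 7

**Proof:** Set all estimates to 0, use the empty plan, give every type weight 1, and let $\pi_i=(1-1/d_i)^{d_i}$. By Lemma 1, the nominal revenue is at least $\sum_i\rho_{d_i}\mathrm{OPT}_i$.

By (b), $\prod_t(1-\xi_{it})\ge\pi_i$, and at most $d_i$ of the factors differ from 1. The AM-GM inequality gives $\sum_t\xi_{it}\le1$, so no budget is exceeded.

For optimality, use the first form of Lemma 2 with $K=d$. There, every advertiser bids on exactly $d$ keywords. $\square$

## B Rounding

Assume $b_{ij}\le\varepsilon B_i$ for all $i,j$, with $\varepsilon\le1$, and fix the input. Simulate the fractional algorithm, discarding whatever it gives to an advertiser beyond its budget. Assign each query independently at random, using the remaining fractions as probabilities.

The total bid value $X$ given to advertiser $i$ has mean $\mu\le B_i$, where $\mu$ is the fractional revenue from $i$. Its variance is at most $\varepsilon B_i\mu$. The revenue lost is $(X-B_i)^+$.

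- If $\mu\ge B_i/4$, the expected loss is at most $\mathbb E(X-\mu)^+\le\frac12\sqrt{\varepsilon B_i\mu}\le\sqrt\varepsilon\,\mu$.
- If $\mu<B_i/4$, then $(X-B_i)^+\le(X-\mu)^2/(4(B_i-\mu))$, so the expected loss is at most $\varepsilon\mu/3$.

In both cases the expected revenue from $i$ is at least $(1-\sqrt\varepsilon)\mu$. $\square$
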